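# Spurious Mutual Information in the Bayesian Treatment of Incomplete Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instances in which only one of two random variables is observed say nothing about their dependence. They nevertheless move the posterior distribution of the mutual information. This paper determines how far. For symmetric Dirichlet priors of weight at least one, including the uniform prior, we derive a closed formula in the two margins for the limiting posterior mean of the mutual information. Its error is at most an absolute constant, for all margins and all table sizes. For every fixed prior weight, including Jeffreys', we prove that the largest posterior mean that incomplete data can produce in an $r\times s$ table is $\log\log\min\{r,s\}+O(1)$. Under the uniform prior, two independent variables obeying Zipf's law attain this value. Missingness in only one variable produces no such growth. The results are applied to maximum likelihood estimation and to feature selection filters.

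## 1 Introduction

Consider a class $i\in\{1,\dots,r\}$ and a feature $j\in\{1,\dots,s\}$ with unknown joint chances $\pi_{ij}$ and mutual information $I(\pi)$. Hutter and Zaffalon [HZ03] approximate the posterior distribution of $I$ under a Dirichlet prior when some instances lack the class and others lack the feature. Their expansion concerns a fixed table and a growing sample, where the prior becomes irrelevant. Large tables often differ from this in two ways: $(a)$ most cells contain no complete instance, and $(b)$ incomplete instances are abundant, for example because the two variables were recorded in separate sources. This raises a question. *How much mutual information can incomplete data create on their own?*

Issue $(a)$ alone is well understood. The posterior mean of $I$ is known for complete data [WW95, Hut02], and Dirichlet priors are known to be informative about entropy and mutual information [NSB02, APP13]. The prior mean is bounded, however. Under the uniform prior it is below $0.43$ for every table size [MR14].

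Issue $(b)$ amounts to conditioning the prior on both margins. Barvinok [Bar09, Bar10] showed that a random table with given margins need not resemble the independence table, and Dittmer, Lyu and Pak [DLP20] found a phase transition in its shape. Lyu and Mukherjee [LM24] approximate such tables by tables with independent entries when the margins are *tame*, meaning that all cells have comparable size. These works do not determine the mutual information for general margins. We will see that its extreme values occur far from the tame case.

In this work we answer the question for symmetric Dirichlet priors with weight $\alpha>0$ per cell. Section 2 reduces it to the expectation $E_{RC}$ given the margins $R_1\ge\dots\ge R_r$ and $C_1\ge\dots\ge C_s$. Cut $[0,1]$ into consecutive intervals of lengths $R_i$, and let $\rho(u):=iR_i$ on the $i$th interval. Define $\gamma(u):=jC_j$ in the same way from the $C_j$, and put
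$$\Lambda:=\int_0^1\log\frac1{\max\{\rho(u),\gamma(u)\}}\,du. \tag{1}$$
Section 3 proves that, for all $\alpha\ge1$ and all positive margins,
$$\Lambda-5\;\le\;E_{RC}[I]\;\le\;\Lambda+7. \tag{2}$$

Now let $\Phi$ be the supremum of the posterior mean of $I$ over all data sets without a complete instance. Let $m:=\min\{r,s\}\ge2$, $w_j:=\frac{1+\alpha}{1+j\alpha}$ and $W_m:=w_1+\dots+w_m$. Sections 3–5 prove that, for all $\alpha>0$,
$$\log W_m-K\;\le\;\Phi\;\le\;\log W_m+\kappa(\alpha), \tag{3}$$
where $\kappa(\alpha)=0$ for $\alpha\ge1$ and $\kappa(\alpha)=4\log\log(e/\alpha)+K$ for $\alpha<1$. Throughout, $K$ denotes absolute constants, not always the same, and logarithms are natural.

For fixed $\alpha$, such as the uniform prior ($\alpha=1$) or Jeffreys' prior ($\alpha=\frac12$), (3) gives $\Phi=\log\log m+O(1)$. For Perks' prior ($\alpha=\frac1{rs}$), the lower bound and $I\le\log m$ give $\Phi=\log m-O(1)$. The case $\alpha<1$ needs a separate argument, because the log-concavity of the posterior established in [HZ03] is lost. Section 6 draws the consequences for the maximum likelihood estimate and for the filters of [ZH02, HZ03].

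## 2 Posterior Distribution given the Margins

**Missing data.** As in [HZ03], let $n_{ij}$ count the complete instances, $n_{i?}$ those without a feature, and $n_{?j}$ those without a class. A $+$ denotes summation over an index, and $n:=n_{++}$. For an ignorable missingness mechanism the posterior is
$$p(\pi|\text{data})\;\propto\;\prod_{ij}\pi_{ij}^{\alpha+n_{ij}-1}\prod_iR_i^{n_{i?}}\prod_jC_j^{n_{?j}},\qquad R_i:=\pi_{i+},\quad C_j:=\pi_{+j}. \tag{4}$$
The mutual information is $I(\pi)=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{R_iC_j}$. We take $n=0$ until Section 5.

**Conditioning on the margins.** Given $(R,C)$, the posterior no longer depends on the data. It has density
$$p(\pi|R,C)\;\propto\;\prod_{ij}\pi_{ij}^{\alpha-1} \tag{5}$$
on the polytope of tables with these margins. For $\alpha\ge1$ this can be normalized for all positive margins. For $\alpha<1$ it can be normalized for almost all margins, and we consider only those. Any upper bound on $E_{RC}[I]$ that is uniform in the margins also bounds $\Phi$.

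As is usual in partially identified models [Gus15], (5) is also the large sample limit. If both kinds of incomplete counts grow, with frequencies tending to positive $(R,C)$, then the posterior of the margins concentrates at $(R,C)$. For $\alpha\ge1$ the law (5) is weakly continuous in the margins, by dominated convergence. Hence (4) converges to (5).

We often use the following *block property*, which follows from Fubini's theorem. Given all entries outside a fixed sub-table, the sub-table again has a law of the form (5), with its own margins.

From now on the margins are sorted decreasingly, with partial sums $P_k:=R_1+\dots+R_k$ and $Q_l:=C_1+\dots+C_l$.

**The center.** The *center* $z$ is the table that maximizes $\sum_{ij}\log z_{ij}$ for given margins [Bar09]. For $\alpha>1$ the mode of (4) is the center for its own margins. By Lagrange multipliers and concavity, the center is characterized by the form
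$$z_{ij}=\frac1{a_i+b_j},\qquad 0<a_1\le\dots\le a_r,\quad 0=b_1\le\dots\le b_s. \tag{6}$$
Thus $z$ is non-increasing in both indices. Since $a_i+b_j\le(a_i+b_{j'})+(a_{i'}+b_j)$, we have
$$\min\{z_{ij'},z_{i'j}\}\le2z_{ij}. \tag{7}$$
We also need
$$\frac1{z_{ij}}\le\frac s{R_i}+\frac r{C_j}\qquad\text{and}\qquad z_{ij}\le\frac{R_i}{P_i}\max_lC_l. \tag{8}$$
The first bound follows from $a_iR_i\le s$ and $b_jC_j\le r$. For the second, note that $z_{i1}/R_i=1/\sum_j\frac{a_i}{a_i+b_j}$ is non-increasing in $i$. Therefore $C_1\ge\sum_{i'\le i}z_{i'1}\ge P_iz_{i1}/R_i$.

**Layers.** For a sorted probability vector $p$ and $t=0,1,\dots$, *layer* $t$ consists of the indices with $2^{-t-1}<p_i\le2^{-t}$. Let $k_t:=\#\{i:p_i>2^{-t-1}\}$. Exchanging the sums gives
$$\sum_tk_t2^{-t}\le\sum_i4p_i=4. \tag{9}$$

**Missingness in one variable.** If all $n_{?j}=0$, the conditional distributions $(\pi_{ij}/R_i)_j$ keep their independent Dirichlet priors and are independent of $R$. Each has expected entropy $\psi(s\alpha+1)-\psi(\alpha+1)$ [WW95], where the digamma function satisfies $\log(x+\frac12)\le\psi(x+1)\le\log(x+1)$. Since the entropy of $C$ is at most $\log s$, we get $E[I]\le\log(1+1/\alpha)$ for every table size. *Unbounded growth with $m$ requires missingness in both variables.*

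## 3 Distribution of Mutual Information for $\alpha\ge1$

In this section (5) is log-concave. We use Prékopa's theorem that marginals and convolutions of log-concave functions are log-concave [Pré73]. Let $y:=E_{RC}[\pi]$ be the mean table. We first show that $y$ shares the order properties of the center, and then that these properties determine the mutual information.

**Two columns.** Fix $l<j$ and condition on all other columns. This fixes the sums $S_i:=\pi_{ij}+\pi_{il}$. The ratios $p_i:=\pi_{ij}/S_i$ are independent Beta$(\alpha,\alpha)$ variables conditioned on $\sum_iS_ip_i=C_j$. So $p_i$ has density proportional to
$$(p(1-p))^{\alpha-1}g(C_j-S_ip),$$
where $g$ is the unconditioned density of $\sum_{i'\ne i}S_{i'}p_{i'}$.

The function $g$ is symmetric and log-concave. Hence the second factor is a mixture of indicators of intervals centered at $\frac12-\frac{C_l-C_j}{2S_i}\le\frac12$. Restricted to $[0,1]$, these are intervals $[a,b]$ with $a+b\le1$, and so $a(1-a)\le b(1-b)$. On each of them,
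$$\int_a^b(p(1-p))^{\alpha-1}\,\alpha(1-2p)\,dp=\big[p^\alpha(1-p)^\alpha\big]_a^b\ge0,$$
$$\int_a^b(p(1-p))^{\alpha-1}\big((\alpha+1)p(1-p)-\alpha p^2\big)\,dp=\big[p^{\alpha+1}(1-p)^\alpha\big]_a^b\ge0.$$
Averaging gives
$$y_{ij}\le y_{il}\qquad\text{and}\qquad\alpha E_{RC}[\pi_{ij}^2]\le(\alpha+1)E_{RC}[\pi_{ij}\pi_{il}]. \tag{10}$$
Sum the second inequality over $l<j$ and use $\sum_{l<j}\pi_{il}\le R_i-\pi_{ij}$. Together with the same argument for rows, this shows that $y$ is non-increasing in both indices and that
$$E_{RC}[\pi_{ij}^2]\le y_{ij}\min\{w_jR_i,\;w_iC_j\}. \tag{11}$$

By Jensen's inequality, $E[X\log X]\le E[X]\log(E[X^2]/E[X])$ for $X\ge0$, and $e^I\le\sum_{ij}\pi_{ij}^2/(R_iC_j)$. Inserting (11) yields
$$E_{RC}[I]\le\sum_jC_j\log\frac{w_j}{C_j}\qquad\text{and}\qquad E_{RC}[e^I]\le W_m. \tag{12}$$
This proves the upper bound in (3) for $\alpha\ge1$. The harmonic sum plays the same role here as in the coding of monotone sources [Wyn72, Ris78].

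**Four cells.** Fix $i\ne i'$ and $j\ne j'$, and condition on all cells outside this $2\times2$ sub-table. Put $t:=\min\{\pi_{ij},\pi_{i'j'}\}$ and $t':=\min\{\pi_{ij'},\pi_{i'j}\}$. Then $S:=t+t'$ is fixed, and for some fixed $b,b'\ge0$ the density of $t$ on $[0,S]$ is proportional to
$$\big(t(t+b)(S-t)(S-t+b')\big)^{\alpha-1}.$$
Its ratio to $t^{\alpha-1}(S-t)^{2\alpha-2}$ is non-decreasing. So the mean of $t$ is at least $\frac\alpha{3\alpha-1}S\ge S/3$. Averaging gives $y_{ij}\ge\frac12E_{RC}[t']$.

Under (5), a single entry $X$ has a log-concave density, hence a log-concave survival function $G$. Jensen's inequality gives $\log G(E[X])\ge E[\log G(X)]=-1$. By concavity, $G(x)\ge e^{-x/E[X]}\ge1-x/E[X]$ for $x\le E[X]$. With $\mu:=\min\{y_{ij'},y_{i'j}\}$, a union bound gives
$$E_{RC}[t']\ge\int_0^{\mu/2}(1-2x/\mu)\,dx=\mu/4.$$
Therefore
$$\min\{y_{ij'},y_{i'j}\}\le8y_{ij}. \tag{13}$$
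This is trivially true also for $i=i'$ or $j=j'$.

**Cuts.** Write $y(\cdot)$ for the mass of a set of cells. We claim that
$$y(i\le k,\,j\ge l)\le10\max\{kR_k,\,lC_l\}\qquad\text{whenever }P_{k-1}\le Q_l. \tag{14}$$
Suppose first that $y_{k1}\ge y_{1l}$. For $j\ge l$, monotonicity and (13) give
$$y_{ij}\le y_{1j}=\min\{y_{k1},y_{1j}\}\le8y_{kj},$$
so the left side of (14) is at most $8kR_k$. Otherwise the transposed argument gives $y(i\ge k,j\le l)\le8lC_l$. Then
$$y(i<k,\,j>l)=y(i\ge k,\,j\le l)+P_{k-1}-Q_l\le8lC_l,$$
and adding row $k$ and column $l$ proves (14).

Now draw $(i,j)$ from $y$, and draw $(U,V)$ uniformly from $(P_{i-1},P_i)\times(Q_{j-1},Q_j)$. Both $U$ and $V$ are uniform on $[0,1]$. Put $\chi:=\max\{\rho,\gamma\}$ and $\eta:=\max\{\rho(U),\gamma(V)\}$. Then
$$\Pr[U\le u\le V]\le10\chi(u)\qquad\text{and}\qquad\Pr[U\le u\le V,\ \eta\le x]\le10x. \tag{15}$$
For the first bound, apply (14) to the row and column whose intervals contain $u$. For the second, take the largest $k$ with $P_{k-1}\le u$ and $kR_k\le x$, and the smallest $l$ with $Q_l\ge u$ and $lC_l\le x$. If either does not exist, the event is empty. By symmetry, both bounds also hold for $V\le u\le U$.

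**Lower bound.** Let $d(u,v):=|\int_u^vdx/\chi(x)|$. Construct $(U,V)$ as above from an arbitrary table $\pi$ with margins $(R,C)$, and let $D(\pi):=E[d(U,V)]$. This is linear in $\pi$, and (15) gives $E_{RC}[D(\pi)]=D(y)\le20$.

The pair $(U,V)$ has density $\pi_{ij}/(R_iC_j)$ on its rectangle. The function $q(u,v):=e^{-d(u,v)/20}/(40\chi(v))$ has integral at most $1$ over the unit square. Gibbs' inequality therefore gives
$$I(\pi)\ge E[\log q(U,V)]=\Lambda-\log40-D(\pi)/20. \tag{16}$$

**Upper bound.** Return to $(U,V)$ drawn from $y$. Since $w_j\le2/j$, (11) and Jensen's inequality give $E_{RC}[I]\le E[\log(2/\eta)]$. Since $\rho(U)\le\eta$,
$$E[\log(1/\eta)]-\Lambda=E\Big[\log\frac{\chi(U)}\eta\Big]\le E\Big[\log^+\frac{\gamma(U)}\eta\Big].$$
Let $J_t\subset[0,1]$ be the interval occupied by layer $t$ of $C$. On $J_t$ we have $\gamma\le M_t:=k_t2^{-t}$. So $U\in J_t$ and $\gamma(U)\ge T\eta$ imply $\eta\le M_t/T$. There are two cases.

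- If $V\notin J_t$, then an endpoint of $J_t$ lies between $U$ and $V$. By (15), this case has probability at most $20M_t/T$.
- If $V\in J_t$, then its column satisfies $j\le2^{t+1}M_t/T$ and $C_j\le2^{-t}$. This case has probability at most $2M_t/T$.

By (9), $\Pr[\gamma(U)\ge T\eta]\le88/T$. Integration yields
$$E[\log(1/\eta)]\le\Lambda+\log88+1. \tag{17}$$

**The formula.** Combining (16) and (17) shows that *for all $\alpha\ge1$ and all positive margins,*
$$E_{RC}[(\Lambda-I)_+]\le5\qquad\text{and}\qquad E_{RC}[I]\le\Lambda+7. \tag{18}$$
This implies (2). It also gives $E_{RC}|I-\Lambda|\le17$, so $\Lambda$ locates the whole distribution of $I$.

The proofs of (14)–(17) used only the margins of $y$, its monotonicity, and (13). By (7) they apply to the center. Monotonicity also gives $z_{ij}\le\min\{R_i/j,C_j/i\}$, which replaces (11). Hence *$I(z)$ too lies between $\Lambda-5$ and $\Lambda+7$.*

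**Zipf's law.** Let $H_r:=\sum_{i\le r}1/i$. For $R_i=1/(iH_r)$ and $C_j=1/(jH_s)$ the functions $\rho$ and $\gamma$ are constant, and $\Lambda=\log H_m$. Suppose that class and feature are independent with these margins, and that only incomplete instances of both kinds are sampled. Then *the limiting posterior of $I$ is located at $\log\log m+O(1)$, although the true value is zero.*

## 4 Prior Weights below One

For $\alpha<1$ the bounds (12) can fail. Take $r=s=2$ and $\alpha\le\frac12$, and let both margins tend to $(\frac12,\frac12)$. The unnormalized density of $t=\pi_{11}$ tends to $(t(\frac12-t))^{2\alpha-2}$, which is not integrable. The mass escapes to the two permutation tables, and $E_{RC}[I]\to\log2>\log W_2$. We now show that such effects cost at most $\kappa(\alpha)$.

**Comparison with independent cells.** Consider (5) for a $k\times l$ table with
$$k\ge8/\alpha,\qquad C_j\le\alpha/8,\qquad R_i\ge1/(2k^2)\qquad\text{for all }i,j. \tag{19}$$
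Then also $l\ge8/\alpha$. Let $z$ be the center, and write $e$ for a cell. Define
$$\theta_e:=\alpha/z_e,\qquad A:=\alpha kl,\qquad\nu:=\min\{k,l\},\qquad\delta:=\frac{\log\nu}{\alpha\nu}.$$
We prove that for $T\ge2$,
$$E_{RC}\Big[\sum_e(\theta_e\pi_e-T)_+\Big]\le A\big(8e^{-T/4}+60\sqrt\delta\big). \tag{20}$$
By (6), $\theta\cdot\pi=\theta\cdot z=A$ on the whole polytope. So (20) is trivial unless $\delta<1$, which we now assume.

Let $X'$ and $X''$ be independent tables of independent Gamma variables with shape $\alpha/2$ and rates $\theta_e$, and let $X:=X'+X''$. Then (5) is the law of $X$ given that its margins equal their means $(R,C)$. Such tilted comparison tables are used in [Bar10, LM24]. Here we have to handle unbounded densities and cells of very different sizes.

We view cells as edges of the complete bipartite graph on the rows and columns. The margins have $d:=k+l-1$ free coordinates. On the cells of any spanning tree, the map to these coordinates has determinant $\pm1$. We give the polytope the Lebesgue measure in the cells outside a spanning tree, which does not depend on the tree. Let $q$ be the density of $X$, let $f$ be the integral of $q$ over the polytope, and let $f'$ be the density of the margins of $X'$.

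**Upper bound on $f'$.** Choose a random spanning tree as follows. One uniformly chosen row is joined to all columns. Every other row is joined to one column, chosen with probabilities $C_j$. Cell $(i,j)$ belongs to the tree with probability
$$\ell_{ij}=\tfrac1k+(1-\tfrac1k)C_j\le\alpha/4,\qquad\text{and}\qquad\sum_e\ell_e=d.$$
The characteristic function of the margins of $X'$ has modulus
$$\prod_e(1+\xi_e^2/\theta_e^2)^{-\alpha/4}\le\prod_\tau\Big[\prod_{e\in\tau}(1+\xi_e^2/\theta_e^2)^{-1}\Big]^{\Pr[\tau]}.$$
Here $\tau$ runs over the spanning trees, and $\xi_e$ is the sum of the Fourier variables of the row and column of $e$, with the last column variable set to zero.

We apply Fourier inversion and Hölder's inequality, as in Ball's bounds for sections of cubes [Bal89]. For each $\tau$, the $\xi_e$ with $e\in\tau$ are unimodular coordinates. With the normalization of the inversion formula, each factor in the bracket integrates to $\theta_e/2$. Therefore
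$$\|f'\|_\infty\le\prod_e\theta_e^{\ell_e}=\alpha^d\prod_ez_e^{-\ell_e}. \tag{21}$$

**Lower bound on $f$.** The density $q_e$ of $X_e$ satisfies
$$xq_e(x)=\alpha\int_0^xq_e(x-t)e^{-\theta_et}dt.$$
Apply this to each cell of a spanning tree $\tau$ and integrate over the polytope. The substitution $X=x-t$ preserves volume and has $\theta\cdot t=A-\theta\cdot X$. We obtain
$$\int q(x)\prod_{e\in\tau}x_e\,dx=\alpha^dE\big[e^{\theta\cdot X-A};\,\mathcal F_\tau\big],$$
where $\mathcal F_\tau$ is the event that $X$ can be raised to the margins $(R,C)$ by adding non-negative amounts on $\tau$.

Let $\mathcal B_c$ be the event that every row and column sum of $X$ is at most $c$ times its mean. The events $\mathcal F_\tau$ cover $\mathcal B_1$, because any non-negative margins with equal totals are realized by a table supported on a forest.

In a tree rooted at row $i_0$, every other vertex has one edge to its parent. Hence, on the polytope,
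$$\sum_\tau\prod_{e\in\tau}x_e\le\prod_{i\ne i_0}R_i\prod_jC_j.$$
Summing over $\tau$ and taking the geometric mean over $i_0$ gives
$$f\prod_iR_i^{1-1/k}\prod_jC_j\;\ge\;\alpha^dE[e^{\theta\cdot X-A};\mathcal B_1]\;=\;\alpha^dc^{-A}E[e^{\theta\cdot X-A};\mathcal B_c].$$
The equality holds because the measure $q(x)e^{\theta\cdot x}dx$ is homogeneous of degree $A$.

Take $c=1+1/\nu$, so that $c^{-A}\ge e^{-A\delta}$. By Markov's inequality, each of the $k+l$ conditions in $\mathcal B_c$ has probability at least $1/(\nu+1)$. Decreasing events of independent variables are positively correlated [Har60], so
$$\Pr[\mathcal B_c]\ge(\nu+1)^{-(k+l)}\ge e^{-4A\delta}.$$
The variable $\theta\cdot X$ is Gamma with shape $A$ and rate $1$. Chernoff's bound gives $\Pr[\theta\cdot X\le A-4A\sqrt\delta]\le e^{-8A\delta}$. Since $A\delta\ge1$, removing this event from $\mathcal B_c$ leaves probability at least $e^{-5A\delta}$. Altogether,
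$$f\prod_iR_i^{1-1/k}\prod_jC_j\ge\alpha^de^{-10A\sqrt\delta}. \tag{22}$$

**Completing the comparison.** Dividing (21) by (22) gives
$$\log\frac{\|f'\|_\infty}f\le10A\sqrt\delta+\frac1k\sum_{ij}\log\frac{C_j}{z_{ij}}+\Big(1-\frac1k\Big)\sum_{ij}C_j\log\frac{R_i}{z_{ij}}.$$
Insert $1/z_{ij}\le l/R_i+k/C_j$ from (8), and apply Jensen's inequality to each sum. By (19), the second term is at most $l\log(k+2k^2)\le3A\delta$. The third is at most $k\log(2l)\le2A\delta$. Thus $\|f'\|_\infty/f\le e^{15A\sqrt\delta}$.

Draw $\pi$ from (5), and let $\pi''_e:=B_e\pi_e$ with independent Beta$(\frac\alpha2,\frac\alpha2)$ variables $B_e$. Then $\pi''$ has the law of $X''$ given that $X$ has margins $(R,C)$. Its density relative to the unconditioned law of $X''$ is $f'/f$, with $f'$ evaluated at the margins left for $X'$. This density is at most $e^{15A\sqrt\delta}$.

The Gamma density with shape $\alpha/2$ and rate $1$ is at most $\alpha e^{-x}$ for $x\ge1$. Hence
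$$E\exp\big(\tfrac12(\theta_eX_e''-T/2)_+\big)\le1+2\alpha e^{-T/4}.$$
Independence and Jensen's inequality now give
$$\tfrac12E\sum_e(\theta_e\pi_e''-T/2)_+\le15A\sqrt\delta+2Ae^{-T/4}.$$
Finally, $E[(\theta_e\pi''_e-T/2)_+|\pi]\ge\frac12(\theta_e\pi_e-T)_+$ by convexity. This proves (20).

**Balanced columns.** Consider (5) for an $r\times l$ table with all $C_j\le2/l$ and arbitrary row sums. We show that
$$E_{RC}\Big[\sum_{ij}\pi_{ij}\log\frac{\alpha l\pi_{ij}}{R_i}\Big]\le4\log\log(e/\alpha)+K. \tag{23}$$
Let $\lambda\ge\lambda_0:=256\log^4(e/\alpha)$, and call a cell *large* if $\alpha l\pi_{ij}/R_i\ge\lambda$. It suffices to show that the large cells have expected mass at most $K\lambda^{-1/16}$. Integration against $d\lambda/\lambda$ then bounds the left side of (23) by $\log\lambda_0+K$.

Since $\pi_{ij}\le\min\{R_i,2/l\}$, a large cell requires $\alpha l\ge\lambda$, and its row must lie in a layer $t$ of $R$ with $\alpha2^t>\lambda/4$. We consider only these layers. Put $p:=\lambda^{-1/16}$ and discard two sets of rows.

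- The rows with $P_i<p$ have total mass less than $p$.
- The layers with $k_t\le(2^t/\alpha)^{1/2}$ have total mass at most $\sum_t(\alpha2^t)^{-1/2}\le7\lambda^{-1/2}$.

Fix a layer $t$ in which some row remains, and let $k:=k_t$. Then $\alpha k>\sqrt\lambda/2\ge8$, and $R_i>2^{-t-1}>1/(2k^2)$ for $i\le k$.

Condition on all rows $i>k$. The first $k$ rows have mass at least $p$. After rescaling them to mass $1$, their column sums are at most $2/(lp)\le2\alpha/(\lambda p)\le\alpha/8$. So (19) holds, and by the block property (20) applies to this sub-table. Note that the products $\theta_e\pi_e$ are unaffected by rescaling. Moreover, $\alpha\nu\ge\sqrt\lambda/2$ and $\log(1/\alpha)\le\lambda^{1/4}$ give $\delta\le4\lambda^{-1/4}$.

By (8), the center of the sub-table satisfies $z_{ij}\le2R_i/(lp)$ in the remaining rows of layer $t$. Put $T:=\lambda p/4\ge2$. A large cell in these rows has $\theta_e\pi_e\ge2T$, and hence
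$$\pi_e\le\frac2{\theta_e}(\theta_e\pi_e-T)_+\le\frac{4\cdot2^{-t}}{\alpha lp}(\theta_e\pi_e-T)_+.$$
By (20), these cells have expected mass at most
$$\frac{4k_t2^{-t}}p\big(8e^{-\lambda p/16}+120\lambda^{-1/8}\big).$$
Summing over $t$ with (9), and adding the discarded mass, gives $K\lambda^{-1/16}$ as required.

**Arbitrary margins.** For an $r\times s$ table, write
$$I(\pi)=\sum_jC_j\log\frac{w_j}{C_j}+\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{R_iw_j}.$$
The columns $j\le1/\alpha$ have $w_j\ge\frac12$, so they contribute at most $\log2$ to the second sum.

Group the other columns by their layer in $C$. Suppose group $t$ has $l_t\ge1$ columns and mass $\mu_t\le l_t2^{-t}$. In this group $w_j\ge1/(2\alpha j)\ge1/(2\alpha k_t)$. Given all other columns, the group is a sub-table with row sums at most $R_i$ and normalized column sums at most $2/l_t$. By (23), its expected contribution is at most
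$$\mu_t\big(4\log\log(e/\alpha)+K\big)+\mu_t\log(2k_t/l_t).$$
The last term is at most $2k_t2^{-t}$, and these terms sum to at most $8$ by (9).

Together with (12), this shows that *for every $\alpha>0$,*
$$E_{RC}[I]\le\log W_s-\mathrm{KL}\big(C\,\|\,w/W_s\big)+\kappa(\alpha), \tag{24}$$
where KL is the Kullback–Leibler divergence. The same holds for the rows, which proves the upper bound in (3). It also describes the extreme cases. For fixed $\alpha$, a square table comes within a constant of $\Phi$ only if both margins are within bounded divergence of the Zipf–Mandelbrot law, proportional to $1/(j+1/\alpha)$.

## 5 Attaining the Bound

**A table of Gamma variables.** We now allow an arbitrary table of $n$ complete instances. Assume $s=m\le r$ and
$$h:=\Big\lceil\tfrac1\alpha\sqrt{1+(1+\alpha)n}\Big\rceil\le m.$$
Put $L:=\sum_{j\le m}\frac1{j+h}$ and $\Omega:=\frac{1+\alpha}\alpha L$. We show that *there are incomplete counts for which the posterior mean satisfies*
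$$E[I]\ge\log\Omega-K. \tag{25}$$

Let $z_{ij}:=1/((i+h)^2+(j+h)^2)$. Then $z_{i+}\le2/i$ and $z_{+j}\le2/j$. In column $j$, the rows $i\le\min\{m,j+h\}$ number at least $(j+h)/2$, and each contributes at least $1/(5(j+h)^2)$. Hence $z_{++}\ge L/10$. The table $z/z_{++}$ is a center with $\Lambda\ge\log(z_{++}/2)$, so Section 3 gives $I(z/z_{++})\ge\log L-K$.

Let $Y_{ij}$ and $Y'_{ij}$ be independent Gamma variables with scale $z_{ij}$ and shapes $\alpha$ and $n_{ij}$, where shape $0$ means the value $0$. Put $X:=Y+Y'$. With $g(x):=x\log x$, define
$$\mathcal I(x):=x_{++}I(x/x_{++})=\sum_{ij}g(x_{ij})-\sum_ig(x_{i+})-\sum_jg(x_{+j})+g(x_{++}).$$
We compare each term of $E[\mathcal I(Y)]$ with its value at $E[Y]=\alpha z$.

- For a cell, $E[g(Y_{ij})]=g(\alpha z_{ij})+\alpha z_{ij}(\psi(\alpha+1)-\log\alpha)$. The last bracket is at least $\log\frac{1+\alpha}{2\alpha}$.
- For a row, the first $h$ entries of $z$ are at least $z_{i1}/4$. So $\mathrm{Var}[Y_{i+}]/E[Y_{i+}]^2\le z_{i1}/(\alpha z_{i+})\le4/(\alpha h)\le4$. Jensen's inequality gives $E[g(Y_{i+})]\le g(\alpha z_{i+})+\alpha z_{i+}\log5$. The same holds for columns.
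- For the total, $E[g(Y_{++})]\ge g(\alpha z_{++})$.

It follows that $E[\mathcal I(Y)]\ge E[Y_{++}](\log\Omega-K)$.

Conditioning on a binary variable increases mutual information by at most $\log2$. Hence $\mathcal I(X)\ge\mathcal I(Y)-X_{++}\log2$. The choice of $h$ gives $E[Y'_{++}]\le n/(2h^2)\le5E[Y_{++}]/\Omega$. Since $\mathcal I\ge0$ and $(\log\Omega)/\Omega\le1$, we obtain
$$E[\mathcal I(X)]/E[X_{++}]\ge\log\Omega-K.$$

**Mixture of posteriors.** The left side is the mean of $I(x/x_{++})$ under the law of $X$ reweighted by $x_{++}$. With $b:=(r+h)^2$, this law has density proportional to
$$x_{++}e^{-2bx_{++}}\prod_{ij}x_{ij}^{\alpha+n_{ij}-1}\prod_ie^{(b-(i+h)^2)x_{i+}}\prod_je^{(b-(j+h)^2)x_{+j}}.$$
Expand the last two products into power series. All coefficients are non-negative. Under each term, $x/x_{++}$ has a law of the form (4). The ratio above is therefore an average of posterior means over finite data sets, which proves (25).

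For $n=0$ and $\alpha\ge1/m$ we have $h=\lceil1/\alpha\rceil\le m$ and $\Omega\ge W_m/2$. This gives the lower bound in (3).

For fixed $\alpha$ and $c>0$, and $n\le m^{2-c}$, we have $\log\Omega=\log\log m-O(1)$. So *no complete sample of size $m^{2-c}$ can prevent suitable incomplete data from raising the posterior mean to $\log\log m-O(1)$.*

**Very small weights.** It remains to treat $n=0$ and $\alpha<1/m$. Let $n_{i?}=t$ for $i\le m$, let all other counts be zero, and let $t\to\infty$. By Section 2, the expected conditional entropy of the feature is
$$\psi(m\alpha+1)-\psi(\alpha+1)\le\psi(2)-\psi(1)=1.$$
Independence of the rows' conditional distributions gives $E[\sum_jC_j^2]\le E[\sum_iR_i^2]+1/m\to2/m$. The entropy of $C$ is at least $-\log\sum_jC_j^2$. Hence $\Phi\ge\log(m/2)-1\ge\log W_m-2$, and the proof of (3) is complete.

## 6 Feature Selection

The filter F keeps a feature if $I(\hat\pi)\ge\varepsilon$, where $\hat\pi$ is the maximum likelihood estimate. The forward filter FF keeps it if $I>\varepsilon$ has posterior probability at least $\bar p\in(0,1)$ [ZH02, HZ03].

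**The forward filter.** Let $\alpha\ge1$ and $n=0$, and let FF use the exact posterior. By (12), $I>\varepsilon$ has probability at most $W_me^{-\varepsilon}$. With a threshold $\varepsilon>\log(W_m/\bar p)$, FF therefore never selects a feature from incomplete data alone.

This threshold is optimal up to an additive term depending only on $\bar p$. By (18), $I\le\varepsilon$ has probability at most $5/(\Lambda-\varepsilon)$ under (5) when $\varepsilon<\Lambda$. So if $\varepsilon<\log H_m-5/(1-\bar p)$, FF eventually selects an irrelevant feature when both margins obey Zipf's law.

**The empirical filter.** The effect also occurs without any prior. Suppose that all $n_{ij}\ge1$ and that the complete sample is *exactly independent*, that is, $n_{ij}=n_{i+}n_{+j}/n$. With missingness in one variable, the closed form of [HZ03] gives $I(\hat\pi)=0$.

In general, with $N$ instances in total, the likelihood equation reads
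$$\frac{n_{ij}}{\hat\pi_{ij}}=N-\frac{n_{i?}}{\hat\pi_{i+}}-\frac{n_{?j}}{\hat\pi_{+j}}.$$
Order the columns by decreasing $n_{?j}/\hat\pi_{+j}$. Then $\hat\pi_{ij}/n_{+j}$ is non-increasing in $j$, so
$$\hat\pi_{ij}/\hat\pi_{i+}\le w'_j:=\frac{n_{+j}}{n_{+1}+\dots+n_{+j}}.$$
Therefore
$$I(\hat\pi)\le\sum_j\hat\pi_{+j}\log\frac{w'_j}{\hat\pi_{+j}}\le\log\sum_jw'_j\le\log(1+\log n). \tag{26}$$

To see that (26) is sharp, take an $m\times m$ table with all $n_{ij}=1$. Let $n_{i?}=tR_i$ and $n_{?j}=tC_j$ with the Zipf margins, and let $t\to\infty$ through values that make these counts integers. Compare the likelihood of $\hat\pi$ with that of the center $z$. This shows that the margins of $\hat\pi$ tend to $(R,C)$, while $\sum\log\hat\pi_{ij}\ge\sum\log z_{ij}$. Hence $\hat\pi\to z$, and $I(z)\ge\log H_m-5>\log\log n-6$.

Thus *the largest empirical mutual information obtainable by adding incomplete data to at most $n$ exactly independent complete instances is $\log\log n+O(1)$.*

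**A small example.** The iterated logarithm grows slowly, but the effect is already visible in a $2\times2$ table. Let all $n_{ij}=5$, $n_{1?}=n_{?1}=51$ and $n_{2?}=n_{?2}=7$. Substitution into the likelihood equation confirms that
$$\hat\pi=\frac1{68}\begin{pmatrix}45&9\\9&5\end{pmatrix},\qquad I(\hat\pi)\approx0.016.$$
This is more than five times the threshold $\varepsilon=0.003$ of [HZ03]. The experiments reported there used labeled data only, so they are not subject to this effect.

## 7 Conclusions

We determined how much dependence the Bayesian treatment of incomplete data can infer from instances that contain no evidence of it. For prior weights of at least one, the explicit functional $\Lambda$ of the margins locates the limiting distribution of the mutual information to within an absolute constant. For every fixed weight the worst case is $\log\log\min\{r,s\}+O(1)$, and it requires missingness in both variables. Thresholds for feature selection therefore have to grow with the table if they are to exclude this effect.

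Two refinements remain open for $\alpha<1$. We have not proved the two-sided formula (2) in that range, and we do not know whether the term $\log\log(e/\alpha)$ in (3) is needed as $\alpha\to0$. The numerical constants have not been optimized.
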